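# Maximal Lotteries with Heterogeneous Voters: Half Leaders, Half Impostors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Under Condorcet noise with many items, Maximin is as inaccurate as a voting rule can be. Its mixed-strategy version, the maximal lottery, has strong axiomatic support and is increasingly used in machine learning.

**Objectives and Research Questions:** Does mixing repair Maximin? Where in the true ranking is the item drawn by the maximal lottery?

**Methods:** We solve the random zero-sum game asymptotically, by playing explicit challengers against an arbitrary near-optimal lottery.

**Results:** With $m$ items and any fixed panel of imperfect but informative experts, the maximal lottery splits into two asymptotically equal halves. One sits at ranks of order $\log m$. The other sits at ranks $m^\theta$, with $\theta$ spread over all of $(0,1)$. We find both limit laws. We also find the limit when the panel is replicated at any rate, and the exact number of copies at which the second group disappears.

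**Conclusions:** Below this threshold, every lottery that is beaten only by a vanishing margin has expected true rank $m^{1-o(1)}$. This is polynomially worse than Borda.

**KEYWORDS:** Social Choice Theory, Maximal Lotteries, Condorcet Noise, Random Games

## 1 INTRODUCTION

A panel of experts compares every pair among $m$ items, and we must pick a good item. There is a true ranking, and expert $i$ gets each pair right with probability $p_i$, independently. One cautious choice is the item whose worst pairwise defeat is mildest. This is the Maximin rule.

Kabla and Meir [11] compared voting rules in this model as $m$ grows. They showed that Maximin makes $\Theta(m^2)$ pairwise errors, whereas Borda and Copeland make $m^{3/2+o(1)}$. Indeed, with many opponents every item suffers some unanimous defeat, so Maximin cannot tell the items apart.

*Mixing.* The usual remedy for an exploitable pure strategy is to randomize. A *maximal lottery* [8, 13] is a distribution over items that no item beats in expectation. Maximal lotteries are characterized by consistency axioms [3]. They are also used in dueling bandits [7], learning from human feedback [16] and AI evaluation [12]. Since a lottery averages over many comparisons, one might expect it to filter out the noise.

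*Leaders and impostors.* We show that exactly half of the lottery behaves this way, spreading over the best $O(\log m)$ items. We call these *leaders*. The other half goes to *impostors*: items far down the ranking that were lucky against the leaders.

For intuition, consider an ordinary item ranked between the two groups. On average it loses to the leaders and beats the impostors, by the same margin. It may not beat the lottery, so the leaders hold at least half of the mass. The least lucky impostors turn out to resemble this ordinary item, and they must break even. This forces equality.

### 1.1 Random Tournaments and Random Games

For a tournament, the support of the maximal lottery is the *bipartisan set* [14]. Fisher and Reeves [9] found the distribution of its size in uniformly random tournaments, and Brandl [2] extended the result to a large class of random symmetric games. Brandl's argument needs invariance under reversing all edges across a cut, which fails when there is a ground truth.

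*With a ground truth.* At any constant noise level, the top cycle [15] and the uncovered set [17] contain all items with high probability. These sets contain the bipartisan set, so they do not help to locate it. Czarnecki et al. [6] examine games made of a transitive part plus noise, in a different model. Caragiannis et al. [4] show that, under Mallows noise, logarithmically many votes suffice for a broad class of rules to recover the truth. We know of no earlier limit law for the maximal lottery in the range where noise destroys the Condorcet winner.

### 1.2 Our Contribution

Our main result, Theorem 4, gives the limit law of the winner's true rank for a panel replicated $o(\log m)$ times. This includes a fixed panel, and in particular a single expert. Accuracies and weights affect the shape of the two halves, but not their masses.

Theorem 7 gives the limit for $\Theta(\log m)$ copies. Under the optimal weights of Grofman et al. [10], two familiar quantities appear. Impostors enter when $\log m$ exceeds the Chernoff information of the electorate. They first reach half of the mass when $\log m$ equals twice its committee potential [1].

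All of the limits hold for approximately maximal lotteries. They therefore apply to any solver or regularization whose exploitability tends to zero.

## 2 PRELIMINARIES

We name the items $1,\dots,m$ by their true rank, with $1$ the best. Logarithms are natural, and $\theta_x:=\log x/\log m$.

*The noise model.* A panel has $n$ experts, with accuracies $p_i\in(0,1)$ and weights $q_i$. On a given pair, let $\xi_i=1$ if expert $i$ is right and $\xi_i=-1$ otherwise. The panel's margin for the better item is
$$X=V\Big(\sum_i q_i\xi_i\Big),$$
where $V$ is an odd function. A linear $V$ gives weighted margins, and $V=\operatorname{sign}$ gives the majority graph. We assume $\lambda:=E[X]>0$, and scale so that $\max|X|=1$. Both $1$ and $-1$ then have positive probability, so $\lambda<1$.

We allow $k=k(m)\ge1$ independent copies of the panel. For $x<y$, the margin $M(x,y)$ is the average of $k$ independent copies of $X$, independently across pairs. Set $M(y,x)=-M(x,y)$ and $M(x,x)=0$, and extend $M$ bilinearly. The relevant parameter is
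$$\ell:=\frac{\log m}{k}.$$

*The cost of luck.* Define
$$\Lambda(t)=\log E[e^{-tX}],\qquad I(v)=\sup_t\,(tv-\Lambda(t)).$$
We use the following standard facts. The derivative $\Lambda'$ is a smooth increasing bijection from $\mathbb R$ to $(-1,1)$, with $\Lambda'(0)=-\lambda$ and $0<\Lambda''\le1$. The function $I$ is strictly convex, with $I(-\lambda)=0$, $I(v)\ge(v+\lambda)^2/2$ and $I'(\Lambda'(t))=t$. Finally,
$$\iota(t):=I(\Lambda'(t))=t\Lambda'(t)-\Lambda(t)$$
satisfies $\iota'(t)=t\Lambda''(t)$ and $0\le\iota(t)\le t^2/2$.

### 2.1 Maximal Lotteries

A lottery $\mu$ is *$\epsilon$-maximal* if $M(x,\mu)\le\epsilon$ for every item $x$. Equivalently, $M(\nu,\mu)\le\epsilon$ for every lottery $\nu$. It is *maximal* if $\epsilon=0$. A maximal lottery exists by the minimax theorem.

*Convergence.* Fix any sequence $\epsilon_m\to0$. We say that a limit holds *for near-maximal lotteries* if there are events of probability tending to 1 on which it holds for every choice of datasets and $\epsilon_m$-maximal lotteries. This is convergence in probability, uniformly over the lotteries. When countably many high-probability events are needed, we combine them by a diagonal choice.

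## 3 TWO CHALLENGERS

Each challenger $\nu$ gives one linear constraint on $\mu$. The simplest challenger is uniform on the best items.

**Proposition 1.** *With probability at least $1-1/m$, every $\epsilon$-maximal lottery satisfies, for all $r\le m$,*
$$\mu\{1,\dots,r\}\ge\frac12-\frac{\epsilon+\sqrt{6\ell/r}}{2\lambda}.$$

*Proof.* Let $\nu$ be uniform on $\{1,\dots,r\}$. The mean of $M(\nu,x)$ equals $\lambda$ for $x>r$, and is at least $-\lambda$ otherwise. By Hoeffding's inequality, $M(\nu,x)$ falls more than $\sqrt{6\ell/r}$ below its mean with probability at most $m^{-3}$. After a union bound over $r$ and $x$,
$$\epsilon\ge M(\nu,\mu)\ge\lambda\big(1-2\mu\{1,\dots,r\}\big)-\sqrt{6\ell/r}.\qquad\square$$

The second challenger consists of impostors. Set
$$J=\lceil\log^2m\rceil,\qquad\delta=(\log m)^{-1/4}.$$
A *tilt* is a vector $t\in\mathbb R^r$ with $r\le J$, extended by zeros. For $x>r$ define
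$$R_x=\exp\Big(k\sum_{j\le r}\big(t_jM(x,j)-\Lambda(t_j)\big)\Big).$$
Since $E[R_x]=1$, Markov's inequality gives $Pr(R_x>xm^\delta)\le m^{-\delta}/x$. These bounds sum to $o(1)$. So for each deterministic tilt, with high probability,
$$\sum_{j\le r}\big(t_jM(x,j)-\Lambda(t_j)\big)\le(\theta_x+\delta)\ell\quad\text{for all }x>r.\tag{1}$$

This limits how lucky an item of a given rank can be. The next lemma shows that all the luck permitted by (1) is available to a challenger. Define the *cost* of a tilt by $c(t)=\ell^{-1}\sum_j\iota(t_j)$.

**Lemma 2.** *With high probability, for every tilt with $\|t\|_2^2\le\ell/\delta$ and $c(t)\le1-4\delta$, and every $\epsilon$-maximal lottery $\mu$,*
$$\sum_x\mu(x)\Lambda'(t_x)+2\lambda\,\mu\{x:\theta_x>c(t)+4\delta\}\le\epsilon+O(\delta).$$

*Proof.* We use Cramér's change of measure, with a truncated likelihood ratio. Fix $t\in\mathbb R^J$, and let $c=c(t)$ and $B=\lceil m^{c+2\delta}\rceil$. For large $m$ we have $J<B$ and $2B\le m^{c+4\delta}\le m$. For $B<y\le2B$ put
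$$R'_y=R_y\mathbb 1\{R_y\le m^{c+\delta}\}.$$

Under the probability measure with density $R_y$, the margins $M(y,j)$, $j\le J$, are independent with means $\Lambda'(t_j)$. Under the same measure, $\log R_y$ has mean $c\log m$ and variance at most $k\|t\|_2^2\le\delta^{-1}\log m$. By Chebyshev's inequality, the truncation removes mass at most $1/(\delta^3\log m)=\delta$. Hence $E[R'_y]=1+O(\delta)$, and
$$E[R'_yM(y,x)]=O(\delta)+\begin{cases}\Lambda'(t_x)&x\le J,\\ \lambda\operatorname{sign}(x-y)&x>J.\end{cases}$$

For fixed $x$, the $B$ variables $R'_yM(y,x)$ depend on disjoint sets of pairs, so they are independent. Their absolute values and second moments are at most $m^{c+\delta}$. By Bernstein's inequality, their average is within $\delta$ of its mean, except with probability $2\exp(-\delta^2m^\delta/4)$. The same holds for the average of the $R'_y$. Outside these exceptional events, the lottery $\nu(y)\propto R'_y$ satisfies
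$$M(\nu,x)\ge\Lambda'(t_x)+2\lambda\mathbb 1\{x>2B\}-O(\delta)\quad\text{for all }x.$$
The claim for $t$ now follows from $M(\nu,\mu)\le\epsilon$.

There are $\exp(O(\log^3m))$ eligible tilts whose coordinates are multiples of $1/m$. Since $m^\delta=\exp((\log m)^{3/4})$, a union bound covers all of them and all $x$. Any other tilt can be rounded toward zero. This does not increase its norm or cost, and changes each $\Lambda'(t_x)$ by at most $1/m$. $\square$

## 4 FEW EXPERTS

In this section $\ell\to\infty$. A single function describes both halves of the lottery.

**Lemma 3.** *There is a unique continuous function $a:[0,1]\to[0,\infty)$ such that*
$$\int_0^1\Lambda'\big(a(u)a(w)\big)\,dw=\lambda(2u-1)\quad\text{for all }u\in[0,1].\tag{2}$$
*It is smooth, with $a(0)=0$ and $a'>0$.*

The proof is in Appendix A. Let $A=\int_0^1a$ and $\kappa=2\lambda A$. Define $\Theta$ and $U$ by
$$\Theta(w)=\frac1A\int_0^wa,\qquad U'(s)=-\kappa\,a(U(s)),\quad U(0)=1.$$
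Then $\Theta$ is an increasing bijection of $[0,1]$, and $\rho:=-U'$ is a positive, decreasing probability density on $[0,\infty)$. Put $f_j=\rho(j/\ell)/\ell$ for $j\le J$.

**Theorem 4.** *Suppose that $k=o(\log m)$. For near-maximal lotteries,*
$$\sum_{j\le J}\Big|\mu(j)-\frac{f_j}2\Big|\to0,$$
*and for every $\theta\in(0,1]$,*
$$\mu\{x:x>m^\theta\}\to\frac{1-\Theta^{-1}(\theta)}2.$$

The first statement is convergence in total variation, so it determines the probabilities of almost all individual leaders. For a single expert, the theorem implies that the bipartisan set contains all but $o(\log m)$ of the best $L\log m$ items, for every fixed $L$. The set also meets every fixed range $[m^\theta,m^{\theta'}]$ with $0<\theta<\theta'\le1$.

### 4.1 The Equilibrium Challengers

Give each item two coordinates:
$$(u_x,w_x)=\begin{cases}(U(x/\ell),\,0)&x\le J,\\(0,\,\Theta^{-1}(\theta_x))&x>J.\end{cases}$$
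Thus $f_j=\kappa a(u_j)/\ell$. Since $\rho$ is decreasing and $J/\ell\to\infty$, comparing sums with integrals gives $\sum_jf_j\le1$ and
$$\sum_{x<j\le J}f_j=u_x+o(1),\qquad\sum_{j\le J}f_j\varphi(u_j)\to\int_0^1\varphi.\tag{3}$$
The first estimate is uniform in $x\le J$, and the second holds for every continuous $\varphi$.

For $z\in[0,1]$, define the tilt $t^z_j=a(z)a(u_j)=a(z)\ell f_j/\kappa$. By (3), $\|t^z\|_2^2=O(\ell)$ and
$$c(t^z)\to\frac1\kappa\int_0^1\frac{\iota(a(z)a(u))}{a(u)}\,du=\Theta(z).\tag{4}$$
To check the last equality, note that both sides vanish at $z=0$. By (2), the derivative of the left side is
$$\frac{a(z)}\kappa\,\frac d{dz}\int_0^1\Lambda'(a(z)a(u))\,du=\frac{2\lambda a(z)}\kappa=\Theta'(z).$$

**Lemma 5.** *With high probability, uniformly in $x$,*
$$M(f,x)\ge\lambda(1-2u_x-2w_x)-o(1).$$

*Proof.* For $x\le J$, the mean of $M(f,x)$ is $\lambda(1-2u_x)+o(1)$ by (3). Since $\sum_jf_j^2/k=O(1/\log m)$, Hoeffding's inequality bounds the probability of any fixed deviation by $m^{-\Omega(1)}$. A union bound covers these $J$ items.

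For $x>J$, fix $z\in(0,1]$. By (2), (3) and (4),
$$\frac1\ell\sum_j\Lambda(t^z_j)=\frac1\ell\sum_jt^z_j\Lambda'(t^z_j)-c(t^z)\to\frac{a(z)}\kappa\lambda(2z-1)-\Theta(z).$$
So (1), applied to $t^z$, gives
$$M(x,f)\le\lambda(2z-1)+\frac{\kappa}{a(z)}\big(\theta_x-\Theta(z)\big)+o(1).$$
The middle term is nonpositive when $w_x\le z$. Applying this for $z=1/r,2/r,\dots,1$ yields $M(x,f)\le\lambda(2w_x-1)+2\lambda/r+o(1)$. Finally, $r$ is arbitrary. $\square$

### 4.2 Proof of Theorem 4

We work on the events of Proposition 1 and Lemmas 2 and 5. By compactness, it suffices to consider a subsequence along which $(u_x,w_x)$, with $x\sim\mu$, converges in law to some $(u,w)$. Write
$$G(z)=Pr(w>z),\qquad K(z)=E\big[\Lambda'(a(z)a(u))\big].$$
The function $K$ is continuously differentiable.

Suppose that a sequence of tilts has $\|t\|_2^2=O(\ell)$ and $\limsup c(t)\le\Theta(z)$, where $z<1$. For any $z'>z$, the set in Lemma 2 eventually contains $\{x:w_x>z'\}$, whose mass has lower limit at least $G(z')$. Letting $z'\downarrow z$ gives
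$$\limsup\sum_x\mu(x)\Lambda'(t_x)\le-2\lambda G(z).\tag{5}$$

*Step 1: the challengers break even.* Applying (5) to $t^z$ gives $K+2\lambda G\le0$ on $[0,1)$. On the other hand, by (2),
$$\int_0^1(K+2\lambda G)=\lambda\,E[2u-1+2w].$$
This is nonnegative by Lemma 5, because $M(f,\mu)\le\epsilon_m$. Since $G$ is right-continuous, we conclude that
$$K(z)+2\lambda G(z)=0\quad\text{for all }z\in[0,1).\tag{6}$$
In particular, $G$ is continuously differentiable there, and $G(0)=1/2$.

*Step 2: the leaders' probabilities are proportional to $f$.* The idea is that otherwise the impostors could shift their luck toward the overweighted leaders.

Fix $z\in(0,1)$ and $L>0$, and let $h=-G'(z)$. Define $g_j=\operatorname{sign}(\mu(j)-hf_j)$ for $j\le L\ell$, and $g_j=0$ otherwise. Consider any further subsequence along which
$$\sum_jf_jg_j\to s,\qquad\sum_{j\le L\ell}|\mu(j)-hf_j|\to\Delta.$$
Then $\sum_j\mu(j)g_j\to hs+\Delta$.

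The numbers $\Lambda'(t^z_j)$ lie in a fixed compact subinterval of $(-1,1)$. So for small $\eta>0$ we can define a tilt $t$ by
$$\Lambda'(t_j)=\Lambda'(t^z_j)+\eta g_j.$$
This tilt depends on the data, which Lemma 2 permits, and $\|t\|_2^2=O(\ell)$. Expanding $I$ to second order gives
$$c(t)=c(t^z)+\frac\eta\ell\sum_jt^z_jg_j+O(\eta^2)=\Theta(z)+\Theta'(z)\frac{\eta s}{2\lambda}+O(\eta^2)+o(1),$$
with constants that may depend on $L$. Since $\Theta'(z)>0$, inequality (5) yields
$$K(z)+\eta(hs+\Delta)\le-2\lambda\,G\Big(z+\frac{\eta s}{2\lambda}+O(\eta^2)\Big).$$
By (6), the right side is $K(z)+\eta hs+o(\eta)$. Letting $\eta\downarrow0$ gives $\Delta=0$. Therefore
$$\sum_{j\le L\ell}|\mu(j)-hf_j|\to0\quad\text{for every }L.\tag{7}$$

*Step 3: the factor is one half.* By (3) and (7), $u$ has density $h$ on $(0,1]$ and an atom of mass $1-h$ at zero. Equation (2) then gives $K(z)=\lambda(2hz-1)$ for all $z$, and (6) gives $G(z)=\frac12-hz$ on $[0,1)$. Since $G\ge0$, we have $h\le1/2$.

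Proposition 1 with $r=\lfloor L\ell\rfloor$, together with (7), gives $h\ge\frac12-\sqrt{6/L}/(2\lambda)$ for every $L$. Hence $h=1/2$.

Thus $G(z)=(1-z)/2$, which is the second claim. The items beyond $J$ hold mass at least $\frac12-o(1)$, so those in $(L\ell,J]$ hold at most $U(L)/2+o(1)$. Letting $L\to\infty$ in (7) proves the first claim. $\square$

### 4.3 Low Accuracy Regime

For weak experts the limit law has a closed form. Here we let $m\to\infty$ first.

**Proposition 6.** *Fix $n$, the weights and $V$. Let all $p_i\to1/2$ with $\lambda>0$, and write $\sigma^2=\operatorname{Var}X$. Then $a(u)=(1+o(1))\,2\sqrt\lambda\,u/\sigma$, uniformly in $u$.*

The proof is in Appendix A. It follows that the rank of a leader is asymptotically exponential, with mean $\sigma^2\ell/(4\lambda^2)$. Also $\Theta(w)\to w^2$, so
$$Pr(\text{the winner's rank exceeds }m^\theta)\to\frac{1-\sqrt\theta}2.$$
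For example, the winner falls outside the best $\sqrt m$ items with limiting probability about $0.146$.

## 5 MANY EXPERTS

Now suppose that $\ell\to\tau\in(0,\infty)$. Individual leaders can then keep constant mass.

Let $\pi=(\pi_j)_{j\ge1}$ be nonnegative, with $\alpha:=\sum_j\pi_j\in[\frac12,1]$, and put $\beta=1-\alpha$. For $z\in[-\lambda\alpha,\alpha)$, let $b(z)\ge0$ be the solution of $\sum_j\pi_j\Lambda'(b\pi_j)=z$. Define
$$v_j(z)=\Lambda'(b(z)\pi_j),\qquad C(z)=\sum_jI(v_j(z)).$$
The function $C$ is finite, continuous and strictly increasing, with $C(-\lambda\alpha)=0$.

The vector $v(z)$ is the cheapest way to score $z$ against $\pi$. Indeed, summing the tangent inequalities of $I$ at the points $v_j(z)$ gives, for every $v\in[-1,1]^{\mathbb N}$,
$$\sum_jI(v_j)\ge C(z)+b(z)\big(\langle\pi,v\rangle-z\big),\tag{8}$$
with equality only for $v=v(z)$.

**Theorem 7.** *Suppose that $\ell\to\tau\in(0,\infty)$.*

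*(a) If $\tau\le I(0)$, then $\mu(1)\to1$ for near-maximal lotteries.*

*(b) If $\tau>I(0)$, there is a unique $\pi$ with $0<\beta\le1/2$ such that*
$$C(\lambda\beta)=\tau,\qquad\lambda\sum_i\operatorname{sign}(i-j)\pi_i\le\frac1{2\lambda}\int_{-\lambda\beta}^{\lambda\beta}v_j(z)\,dz\quad\text{for all }j.\tag{9}$$
*For near-maximal lotteries, $\mu(j)\to\pi_j$ for each $j$, and for every $\theta\in(0,1]$,*
$$\mu\{x:x>m^\theta\}\to\frac1{2\lambda}\int_{-\lambda\beta}^{\lambda\beta}\mathbb 1\{C(z)>\tau\theta\}\,dz.$$

*Proof.* We work on events where Lemma 2 holds, (1) holds eventually for each fixed rational tilt, and $M(i,j)\to\lambda$ for each fixed $i<j$. The last requirement is available because $k\to\infty$.

*Passing to a limit.* Draw $x\sim\mu$ and record
$$\big(1/x,\ \theta_x,\ (M(x,j))_{j\ge1}\big)\in[0,1]^2\times[-1,1]^{\mathbb N},$$
padding with zeros. This space is compact. Consider a subsequence along which the law converges.

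Let $\pi_j=\lim\mu(j)$, $\alpha=\sum_j\pi_j$ and $\beta=1-\alpha$. The part of the limit with first coordinate zero is a measure $\gamma$, of mass $\beta$, on pairs $(\theta,v)$. Call a pair *feasible* if $\sum_jI(v_j)\le\tau\theta$. Taking limits in (1), and then the supremum over rational tilts, shows that $\gamma$-almost every pair is feasible.

The constraint $M(j,\mu)\le\epsilon_m$ becomes
$$\lambda\sum_i\operatorname{sign}(i-j)\pi_i\le\int v_j\,d\gamma.\tag{10}$$
Feasibility implies $v_j\to-\lambda$ as $j\to\infty$. Letting $j\to\infty$ in (10) therefore gives $\beta\le\alpha$, so $C$ is defined.

*The impostor constraint.* Whenever $C(z)<\tau$, apply Lemma 2 to $t_j=b(z)\pi_j$, $j\le J$. In the limit,
$$z-\lambda\beta+2\lambda\,\gamma\{\theta>C(z)/\tau\}\le0.\tag{11}$$
Thus $C(z)<\tau$ implies $z\le\lambda\beta<\alpha$. So $C$ reaches the value $\tau$, and $H(\theta):=C^{-1}(\tau\theta)$ is continuous and strictly increasing on $[0,1]$. By (8), each feasible pair has $\langle\pi,v\rangle\le H(\theta)$, with equality only for $v=v(H(\theta))$.

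Taking left limits in (11) gives, for $\theta\in(0,1]$,
$$H(\theta)\le\lambda\beta-2\lambda\,\gamma\{\theta'\ge\theta\}.\tag{12}$$
This also holds at $\theta=0$, where it reads $-\lambda\alpha\le-\lambda\beta$.

Multiply (10) by $\pi_j$ and sum over $j$. The left side cancels by antisymmetry, so
$$0\le\int\langle\pi,v\rangle\,d\gamma\le\int H\,d\gamma\le\int\big(\lambda\beta-2\lambda\gamma\{\theta'\ge\theta\}\big)\,d\gamma=-\lambda\sum_\theta\gamma\{\theta'=\theta\}^2.$$
All these inequalities are therefore equalities. Hence $\theta$ has no atoms under $\gamma$. Moreover, $\gamma$-almost everywhere, $v=v(H(\theta))$ and (12) is tight.

*Part (a).* If $\tau\le I(0)$, each feasible pair with $\theta<1$ has $v_1<0$. There is no atom at $\theta=1$, so (10) with $j=1$ forces $\beta=0$ and $\pi_1=1$.

*Existence in part (b).* If $\beta=0$, then (10) gives $\pi_1=1$. Hence $C=I$ and $H(1)>0$, contradicting (12). So $\beta>0$.

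Since (12) is tight and there are no atoms, $z=H(\theta)$ has density $1/(2\lambda)$ on $[-\lambda\beta,\lambda\beta]$ under $\gamma$. Also $z\le H(1)\le\lambda\beta$, so $H(1)=\lambda\beta$. Thus $\gamma$ is the image of this density under
$$z\mapsto\big(C(z)/\tau,\ v(z)\big),\tag{13}$$
and $\pi$ solves (9). This proves the stated limits along the subsequence. Uniqueness will give convergence along the whole sequence.

*Uniqueness.* Consider the symmetric zero-sum game whose pure strategies are the positive integers and the feasible pairs, with these payoffs:

- $j$ gets $\lambda\operatorname{sign}(i-j)$ against $i$;
- $(\theta,v)$ gets $v_j$ against $j$;
- $(\theta,v)$ gets $\lambda\operatorname{sign}(\theta'-\theta)$ against $(\theta',v')$.

Any solution of (9) defines a mixed strategy $(\pi,\gamma)$ through (13). No integer beats it, by (9). A feasible pair gets at most
$$H(\theta)+\lambda\beta-\max\{H(\theta)+\lambda\beta,\,0\}\le0,$$
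and can get zero only if $v=v(H(\theta))$.

If $\tilde\pi$ is a second solution, then neither of the two strategies beats the other. So $\tilde\gamma$-almost every pair gets zero against $(\pi,\gamma)$. This gives $\tilde b\tilde\pi=b\pi$ for some $\tilde b>0$, and hence $\tilde\pi=s\pi$ for some $s>0$. Then $\tilde C(sz)=C(z)$, so (9) gives $\tilde\beta=s\beta$. Since also $\tilde\alpha=s\alpha$, adding the two equalities gives $s=1$. $\square$

The first part of the transition is explicit.

**Corollary 8.** *Suppose that $I(0)<\tau\le I(\lambda)$, and let $v^*\in(0,\lambda]$ solve $I(v^*)=\tau$. Then*
$$\mu(1)\to\frac\lambda{\lambda+v^*}.$$
*Conditioned on not selecting item 1, the exponent $\theta_x$ converges in law to $I(v)/\tau$, where $v$ is uniform on $[-v^*,v^*]$.*

*Proof.* Take $\pi_1=\lambda/(\lambda+v^*)$ and all other $\pi_j=0$. Then $v_1(z)=z/\pi_1$ and $C(\lambda\beta)=I(v^*)$. The inequality in (9) reads $0\le0$ for $j=1$, and $-\lambda\alpha\le-\lambda\beta$ for $j>1$. $\square$

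In this range, the mass lost by the true winner skips the runner-up and goes entirely to items of polynomial rank.

## 6 HOW GOOD IS THE WINNER?

Write $D(\mu)=\sum_xx\,\mu(x)$ for the expected true rank of the winner.

**Corollary 9.** *If $\limsup\ell<I(0)$, then with high probability the maximal lottery puts all its mass on item 1. If $\liminf\ell>I(0)$, then near-maximal lotteries satisfy both $D(\mu)=m^{1-o(1)}$ and $D(\mu)=o(m)$.*

*Proof.* In the first case, Chernoff's bound shows that item 1 fails to beat all other items with probability at most $me^{-kI(0)}\to0$.

In the second case, pass to a subsequence with $\ell\to\tau\in(I(0),\infty]$. By Theorem 4 or Theorem 7, the limit of $\mu\{x>m^\theta\}$ is positive for each $\theta\in(0,1)$, and tends to zero as $\theta\uparrow1$. Now use
$$m^\theta\mu\{x>m^\theta\}\le D(\mu)\le m^\theta+m\,\mu\{x>m^\theta\}.\qquad\square$$

*Optimal weights.* Pairing each sign vector $\xi$ with $-\xi$ gives
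$$E[e^{-tX}]\ge\sum_\xi\sqrt{Pr(\xi)Pr(-\xi)}=\prod_i2\sqrt{p_i(1-p_i)}.$$
For the Grofman weights $q_i^*=\log\frac{p_i}{1-p_i}$ and the unscaled margin $X=\sum_iq_i^*\xi_i$, equality holds at $t=1/2$. So these weights maximize $I(0)$, and thus minimize the number of copies needed.

For this margin $\Lambda(t)=\Lambda(1-t)$, so $\Lambda(1)=0$ and $\Lambda'(1)=\lambda$. Scaling $X$ changes neither $I(0)$ nor $I(\lambda)$. The two endpoints in Corollary 8 are therefore
$$I(0)=-\sum_i\log\Big(2\sqrt{p_i(1-p_i)}\Big),\qquad I(\lambda)=2\Phi,$$
where $\Phi=\sum_i(p_i-\frac12)q_i^*$ is the committee potential of [1].

*Other rules.* Consider a fixed panel. With high probability every item has a defeat of margin 1, so Maximin with uniform tie-breaking selects a uniformly random item.

For Borda and Copeland (counting draws as half a win), the score $\sum_yM(x,y)$ has mean $\lambda(m+1-2x)$. As in [11], Hoeffding's inequality applies: all scores are within $O(\sqrt{m\log m})$ of their means, with probability $1-O(m^{-2})$. This gives the following comparison of the winner's true rank.

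| | Maximin | Borda, Copeland | Maximal lottery |
|---|---|---|---|
| Lower quartile | $\Theta(m)$ | $O(\sqrt{m\log m})$ | $\Theta(\log m)$ |
| Expectation | $\Theta(m)$ | $O(\sqrt{m\log m})$ | $m^{1-o(1)}$ and $o(m)$ |

### 6.1 Open Questions

The positive density at $\theta=1$ suggests that the expected rank is of order $m/\log m$ for a fixed panel. Our results do not give this precision, or any rate of convergence.

Drawing repeatedly from the maximal lottery of the remaining items produces a full ranking. Is its Kendall-tau distance from the truth $m^{2-o(1)}$? Our analysis covers only the first draw, since the later sets of items depend on the noise.

## 7 CONCLUSION

Mixing repairs exactly half of Maximin. With few experts, the maximal lottery lands at a logarithmic rank half of the time, and otherwise selects an item for its luck against the leaders. The second half cannot be avoided by any rule that is almost unbeaten in the observed comparisons. To match even Borda's expected rank, a rule must accept a nonvanishing margin of defeat.

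## A PROOFS OF SECTION 4

Write $\psi=\Lambda'+\lambda$. On $[0,\infty)$ it increases from $0$ toward $1+\lambda$, and $\psi(t)\le t$. Equation (2) becomes
$$\int_0^1\psi\big(a(u)a(w)\big)\,dw=2\lambda u.\tag{14}$$
This prescribes the row sums of a symmetric kernel. Chatterjee, Diaconis and Sly [5] study an equation of the same kind for graphs with given degrees. Our kernel is different and our row sums approach zero, so we give a direct proof.

*Proof of Lemma 3.* Let $\Gamma(z)=\int_{-\infty}^z\psi(e^s)\,ds$. For a step function $\phi$ define
$$F(\phi)=\iint\Gamma\big(\phi(u)+\phi(w)\big)\,du\,dw-4\lambda\int u\,\phi(u)\,du.$$

*A lower bound on $F$.* Choose $\eta\in(0,1)$ with $2\lambda(1+\eta)<1+\lambda$, and set
$$W(u,w)=2\lambda\big[(1-\eta)\mathbb 1\{u+w>1\}+2\eta uw\big].$$
This kernel is symmetric, with row integrals $2\lambda u$. Hence $F(\phi)$ is the double integral of $\Gamma(z)-W(u,w)z$ at $z=\phi(u)+\phi(w)$.

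We have $4\lambda\eta uw\le W\le2\lambda(1+\eta)$. Also $\Gamma\ge0$, and $\Gamma'(z)\to1+\lambda$ as $z\to\infty$. So there are constants $c_1,c_2>0$ with
$$\Gamma(z)-W(u,w)z\ge c_1uw|z|-c_2\quad\text{for all }z.$$
Independent, identically distributed variables $Z,Z'$ satisfy
$$E|Z|\le E|Z+EZ|+|EZ|\le\tfrac32E|Z+Z'|.$$
Apply this to $Z=\phi(u)$, where $u$ has density $2u$. For some $c_3>0$ we get
$$F(\phi)\ge c_3\int u|\phi(u)|\,du-c_2.$$

*Existence.* By this bound, $F$ has a minimizer $\phi_r$ among step functions on $r$ equal cells. Since $F(\phi_r)\le F(0)$, the integrals $\int u|\phi_r|$ are bounded uniformly in $r$.

The first-order condition is (14) for $e^{\phi_r}$, with $u$ on the right replaced by the midpoint of its cell. It shows that $\phi_r$ is nondecreasing. The functions $\phi_r$ are therefore uniformly bounded on compact subsets of $(0,1)$. By Helly's theorem, a subsequence converges pointwise on $(0,1)$ to a finite function $\phi$. By bounded convergence, $a=e^\phi$ solves (14) there.

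*Regularity.* The map $P(s)=\int_0^1\psi(s\,a(w))\,dw$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1+\lambda)$. Since $2\lambda<1+\lambda$, the formula $a(u)=P^{-1}(2\lambda u)$ extends $a$ continuously to $[0,1]$, with $a(0)=0$. Now $a$ is bounded, so $P$ is smooth with $P'>0$. Hence $a$ is smooth with $a'>0$.

*Uniqueness.* Any continuous nonnegative solution $\tilde a$ is not identically zero. Its own map $\tilde P$ is thus smooth with positive derivative, which gives $\tilde a(0)=0$ and $\tilde a'>0$. So $d=\log(a/\tilde a)$ is bounded on $(0,1]$. By (14),
$$\iint\big[\psi(a(u)a(w))-\psi(\tilde a(u)\tilde a(w))\big]\big(d(u)+d(w)\big)\,du\,dw=0.$$
The integrand is positive unless $d(u)+d(w)=0$. Hence $d\equiv0$. $\square$

*Proof of Proposition 6.* Here $\lambda\to0$, while $\sigma^2$ stays bounded away from zero. Since $|\Lambda'''|\le2\Lambda''$, we have $e^{-2t}\le\Lambda''(t)/\sigma^2\le e^{2t}$ for $t\ge0$. So $\psi(t)\ge c\min\{t,1\}$ for a fixed $c\in(0,1)$.

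Equation (14) at $1$ gives $(1-u)\psi(a(1)a(u))\le2\lambda$. Thus for fixed $u<1$ and small $\lambda$,
$$a(1)a(u)\le\frac{2\lambda}{c(1-u)}.\tag{15}$$
Equation (14) at $1/2$ gives $\lambda\le a(1/2)A$. Together with (15), this yields $a(1)\le4A/c$.

For $u_0=1-c/8$ we then have
$$A\le a(u_0)+(1-u_0)a(1)\le a(u_0)+A/2.$$
So $a(1)\le8a(u_0)/c$, and (15) gives $a(1)^2=O(\lambda)$.

All arguments of $\psi$ in (14) therefore tend to zero uniformly, and on this range $\psi(t)=(1+o(1))\sigma^2t$. Hence $\sigma^2A\,a(u)=(1+o(1))\,2\lambda u$. Integrating gives $\sigma^2A^2=(1+o(1))\lambda$, and the claim follows. $\square$
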